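# Freeness at Finite Times in a Class of Translation-Invariant Two-Dimensional Floquet Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic evolution is expected to make local observables freely independent after a time that stays finite in the thermodynamic limit. We prove this for a class of deterministic, translation-invariant, nearest-neighbour Floquet circuits on the infinite square lattice, at infinite temperature. The circuits consist of controlled gates on sites of a large but fixed dimension. The gates must form a sufficiently good quantum expander and take a prescribed form for 56 values of the control, and are otherwise arbitrary. In every such circuit, all free cumulants of all local observables decay exponentially in the spread of their time arguments. Hence the free-$k$ time is finite for every $k$, the frequency-resolved free cumulants are analytic, and time sums of centered observables obey the free central limit theorem. No average over times or gates is taken. The proof shows that operator fronts percolate, and that rare classical configurations at the edge of the light cone act on them as a source of free noise.

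## I. Introduction

This paper shows that a local, autonomous and deterministic quantum dynamics can make all local observables freely independent, at every order, on time scales that do not depend on the size of the system.

Free independence describes large matrices in generic relative position [1,2]. It enters many-body physics through the full Eigenstate Thermalization Hypothesis (ETH), whose smooth functions are the Fourier transforms of free cumulants [3,4]. Fava, Kurchan and Pappalardi [5] deduced from ETH and a non-resonance assumption that the mixed free cumulants of $A(t)$ and $B$ vanish on infinite-time average. They went on to propose that no average is needed: the cumulant of order $2k$ should be negligible at all times beyond a finite *free-$k$ time*. They supported this by the assumed smoothness of the ETH functions, and asked how locality enters these time scales.

Freeness has been established for evolution by a Wigner matrix [6], for random matrix product unitaries of growing bond dimension [7], and for a site coupled to a large random bath [8]. Two results without randomness are closest to ours. Chen and Kudler-Flam [9] evaluated all out-of-time-order correlators (OTOCs) of dual-unitary circuits far along the light cone. They assume that a known family of leading transfer-matrix eigenvectors is complete, and they work at large local dimension. Fritzsch, Alves, Rampp and Claeys [10] obtained all OTOCs of boundary observables in a circuit that sweeps through the whole bulk in each period. Clifford cellular automata are strictly local and can be proved to thermalize [11], but their evolved Pauli operators always commute up to a phase. In algebras of that kind, free statistics has been obtained after time averaging [12]. We know of no earlier proof that a time-periodic dynamics with a strict light cone makes all local observables free.

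We give such a proof for two-dimensional circuits of controlled gates, related to the Floquet quantum East model [13]. We borrow three ideas: operator spreading as a classical growth process [14], contour arguments for oriented percolation [15], and cellular automata that carry their program in their state [16]. The new step uses programs that occur by chance in the infinite-temperature state to bound correlators of arbitrary order, with no information about the interior of the light cone. The circuits are designed for this purpose. We do not treat time-independent Hamiltonians, one dimension, or fully generic gates.

Section II presents the results and Sec. III the definitions. Section IV derives the main theorem from two propositions on operator fronts, and Sec. V draws its consequences. Section VI lists open questions. The propositions are proved in the appendices.

## II. Summary

### The setting

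Each site of $\mathbb Z^2$ carries $\mathbb C^q$. In each half-period, every site of one checkerboard sublattice is rotated by unitaries selected by the basis states of its east and north neighbours. The dynamics is translation invariant with a two-site unit cell. We write $A(t)$ for the Heisenberg evolution over $t$ periods and $\langle\cdot\rangle$ for the normalized trace.

We impose two conditions on the gates, both stated in Sec. III B. Condition **(E)** says that they form a quantum expander. Condition **(P)** fixes them for 56 of the $q$ values of the control. For $q\ge 2^{700}$, all but an exponentially small fraction of the gates obeying (P) also obey (E). We have not tried to optimize any constant.

### Main results

An operator has *radius* $\ell\geq1$ if it is supported in $\{|v_1|+|v_2|\le \ell\}$.

**Theorem 1.** *Let the circuit satisfy (E) and (P). There are an absolute constant $C_0$ and constants $C_k,c_k>0$, depending only on $k$ and $q$, with the following property. Let $A_1,\dots,A_k$ be traceless operators of radius $\ell$ and norm at most one. Let $t_1,\dots,t_k$ be integers with $t_i\ne t_{i+1}$, any two of which are equal or differ by at least $t$, where $t\ge C_0\ell$. Then*
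$$
\big|\langle A_1(t_1)A_2(t_2)\cdots A_k(t_k)\rangle\big|\le C_k\,e^{-c_kt}.\tag{1}
$$

Thus local algebras at well separated times are jointly free up to an exponentially small error. The same circuit works for all $k$.

**Corollary 2.** *Under (E) and (P), the following hold.*

1. *For $A,B$ of radius $\ell$ and norm at most one, $|\kappa_{2k}(A(t),B,\dots,A(t),B)|\le\epsilon$ for all*
$$
t\ \ge\ \max\{C_0\ell,\ C_k'\ln(C_k'/\epsilon)\},\tag{2}
$$
*where $C'_k$ depends only on $k$ and $q$.*

2. *For each $k$ there is $c_k'>0$ such that, for any local $A_1,\dots,A_k$ and some $C$ depending on them,*
$$
|\kappa_k(A_1(t_1),\dots,A_k(t_k))|\le C\,e^{-c_k'(\max_i t_i-\min_i t_i)}.\tag{3}
$$
*The Fourier transform $F^{(k)}(\omega_1,\dots,\omega_{k-1})$ of this cumulant is therefore real analytic.*

3. *For a traceless Hermitian local $A$, the moments of $t^{-1/2}\sum_{j=1}^tA(j)$ converge to those of the semicircle law of variance $F^{(2)}(0)\ge0$.*

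### The mechanism

Consider a product of early and late operators. The forward light cone of the early ones meets the backward light cone of the late ones along a line of length proportional to $t$. Condition (E) guarantees that both kinds of operators reach this line with densely occupied fronts.

The sites just outside the two cones are maximally mixed. By (P), a small but fixed fraction of the regions along the line run any prescribed finite program. We choose a program that perturbs the early front and the late front by two random variables that are exactly free up to a given order. Each such region reduces the correlator by a constant factor.

Different operators may have their fronts at very different depths, so that one region cannot act on all of them. We handle this by an induction which shows that products of operators with dense fronts again have dense fronts.

## III. Notions and notations

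### A. Free probability on the lattice

All operators below are local. We write $\|O\|$ for the operator norm and $\|O\|_2=\langle O^\dagger O\rangle^{1/2}$. Expanding in products of traceless on-site operators decomposes $O$ into orthogonal components, one for each possible support.

For a set $T$ of sites, $E_T$ is the normalized partial trace over $T$. It keeps the components whose support avoids $T$. It preserves the trace, contracts both norms, and commutes with multiplication by operators that are trivial on $T$.

Subalgebras are free if every product of traceless elements, with neighbours taken from different subalgebras, is traceless. We use three facts about the free cumulants $\kappa_k$ [2]. They are multilinear, and are fixed polynomials in the moments of order at most $k$. They vanish when their arguments lie in free subalgebras, not all in the same one. The centered semicircle law is the law whose only nonzero free cumulant is $\kappa_2$.

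### B. The circuits

The *column* of a site $v=(v_1,v_2)$ is $x=v_1+v_2$, and its *height* is $y=v_1-v_2$. Its *successors* are $v+e_1,v+e_2$, and its *predecessors* are $v-e_1,v-e_2$. A *run* is a set of consecutive sites of a column.

Fix a basis $|c\rangle$ of $\mathbb C^q$ and unitaries $U_c,V_c$ on $\mathbb C^q$. The gate with *target* $v$ is
$$
W_v=\sum_{c,c'}(V_{c'}U_c)_v\otimes|c\rangle\langle c|_{v+e_1}\otimes|c'\rangle\langle c'|_{v+e_2}.\tag{4}
$$
It is a product of two nearest-neighbour controlled gates. *Layer* $s$ is the product $\mathcal L_s$ of the commuting gates whose targets have $x\equiv s \pmod 2$. We set $\mathcal U=\mathcal L_1\mathcal L_0$ and $A(t)=\mathcal U^{-t}A\,\mathcal U^t$.

**Condition (E).** With $\delta=10^{-96}$, every traceless $O$ on $\mathbb C^q\otimes\mathbb C^q$ satisfies
$$
\Big\|\frac1q\sum_c(U_c\otimes V_c)\,O\,(U_c\otimes V_c)^\dagger\Big\|_2\le\delta\,\|O\|_2 .\tag{5}
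$$
This is the defining property of a quantum expander [17].

**Condition (P).** Fifty-six basis states are labelled by:

- a *role*, which is head or tape;
- an *instruction* $\iota\in\mathbb Z_7$, with values named idle $(=0)$, emit, $\mathsf H$, $\mathsf T$, swap, link$_1$, link$_2$;
- two *data* qubits $z=(z_1,z_2)$.

The role and the instruction together form the *key*. Let the control $c$ be one of these states, with instruction $\iota'$ and data $z'$.

If $c$ is a head, then $V_c=1$. Moreover $U_c=\mathsf X^{z_1'}\mathsf Z^{z_2'}$ if $\iota'=$ emit, and $U_c=1$ otherwise. Here $\mathsf X,\mathsf Z$ are the shift and clock matrices of $\mathbb C^q$.

If $c$ is a tape state, then $U_c$ and $V_c$ fix the other $q-56$ basis states. On a target with instruction $\iota$ and data $z$ they act as follows.

- On a tape target, $V_c$ applies the Hadamard gate $\mathsf H$ to the first data qubit.
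- On a head target, $U_c$ adds $z_1'$ to $z_1$ if $\iota=$ link$_1$, and $V_c$ does so if $\iota=$ link$_2$. If $\iota$ is $\mathsf H$ or $\mathsf T$, then $V_c$ applies that gate to the first data qubit, with $\mathsf T=\mathrm{diag}(1,e^{i\pi/4})$. If $\iota=$ swap, then $V_c$ exchanges the data qubits.
- For either role, $V_c$ then replaces $\iota$ by $\iota+\iota'$. Nothing else changes.

The two conditions are compatible. For at most $q$ independent centered $d\times d$ matrices of norm at most one, the sum has norm above $a$ with probability at most $2d\exp[-a^2/(2q+2a/3)]$ [18]. Draw the unprescribed $U_c,V_c$ independently from the Haar measure. Apply this bound, with $a=\delta q/2$, to their actions on traceless operators. For $q\ge2^{700}$ we have $56/q\le\delta/2$, so (5) fails with probability at most $2q^4e^{-\delta^2q/10}\ll1$. The gates are chosen once and used at every site and time.

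Condition (E) alone does not imply freeness. By the same bound it can be met with all gates of the form $\mathsf X^a\mathsf Z^b$, and then diagonal observables commute at all times.

### C. Slices, labels and dense fronts

*Slice* $s$ is the instant just before layer $s$. We identify $O$ on slice $s$ with $\mathcal L_sO\mathcal L_s^\dagger$ on slice $s+1$. Thus $A(t)$ is the operator that equals $A$ on slice $2t$. Products, traces and norms do not depend on the slice, while supports and $E_T$ do.

Let $u$ be even and $u'$ odd. We say that $O$ has *labels* $(u,u')$ if, on every slice $s$, it is supported in the columns
$$
x\le\max(u+s,\ u'-s).\tag{6}
$$
Its *waist* is $s_*=(u'-u-1)/2$. By causality it suffices to check (6) on slice $s_*$ or on slice $s_*+1$. A product is given the largest $u$ and the largest $u'$ of its factors.

**Definition.** A labelled operator is *forward dense*, with lag $n$, width $Y$ and constants $C$ and $\theta<1$, if
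$$
\|E_TO\|_2^2\le C\,\theta^{|T|}\tag{7}
$$
on every slice $s\ge s_*+1+n$, for every set $T$ in column $u+s$ with heights $|y|\le Y$. It is *backward dense* if the same holds on the slices $s\le s_*-n$, in column $u'-s$.

The reflection $s\to1-s$ of the slices exchanges these two notions. The reflected circuit has gates $U_c^\dagger V_{c'}^\dagger$ and again satisfies (E). The order of the two factors plays no role in Appendices A and B, so their results hold in both time directions.

## IV. From dense fronts to freeness

### A. Local observables

Up to a small error, every traceless local observable is a short sum of operators with dense fronts.

**Proposition 3.** *Assume (E). There are absolute constants $C_0,c>0$ with the following property. Let $A$ be traceless, of radius $\ell$ on slice $0$, with $\|A\|\le1$, and let $t\ge C_0\ell$. Then $A$ is within $e^{-ct}$ in $\|\cdot\|_2$ of a sum of at most $t$ operators. Each has norm at most $2$ and labels $|u|,|u'|\le t/2$, and is forward dense with lag $t/4$, width $t/30$ and absolute constants. The same statement holds with "backward" in place of "forward".*

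The derivation is in Appendix B.

### B. Free noise from a finite register

For $g\in\{0,1\}^N$, let $Z^g$ be the corresponding product of Pauli $Z$ matrices on the first $N$ qubits of a register.

**Lemma 4.** *For all $N$ and $K$ there is a circuit $G$ of $\mathsf H$, $\mathsf T$ and CNOT gates on $4NK+1$ qubits such that*
$$
\operatorname{Tr}\big(Z^{g_1}\,G^\dagger Z^{g_2}G\cdots Z^{g_{J-1}}\,G^\dagger Z^{g_J}G\big)=0\tag{8}
$$
*for all even $J$ with $2\le J\le K$ and all nonzero $g_1,\dots,g_J$.*

*Proof.* We truncate the classical free product of elementary matrix groups over a polynomial ring [19]. Let $\mathbb F$ be the field with $2^N$ elements. Let $\Gamma$ be the group of $2\times2$ matrices over $\mathbb F[\zeta]/(\zeta^{K+1})$ that equal $1$ modulo $\zeta$. It has order $2^{4NK}$.

The matrices $1+\zeta g\,e_{12}$ and $1+\zeta g\,e_{21}$, with $g\in\mathbb F$, form two subgroups isomorphic to $\mathbb Z_2^N$. An alternating product of $J\le K$ nontrivial elements has a nonzero coefficient of $\zeta^J$. It therefore has trace zero in the left regular representation.

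Each subgroup acts freely on $\Gamma$. For each, we can thus label $\Gamma$ by strings of $4NK$ bits so that it acts by adding $g$ to the first $N$ bits. The two labellings differ by a permutation, which becomes even when an idle bit is added. Every even permutation of bit strings is a product of NOT, CNOT and Toffoli gates [20], and these are products of $\mathsf H$, $\mathsf T$ and CNOT [21]. Conjugating the permutation by Hadamard gates on the first $N$ qubits gives $G$. ∎

### C. Products of early and late operators

The next proposition is the main step, and the only one that uses (P).

**Proposition 5.** *Assume (E) and (P), and fix $k$, $C$ and $\theta<1$. Let $g$ and $Y$ be sufficiently large in terms of $k,C,\theta,q$. Consider two families of labelled operators of norm at most $C$, called early and late, such that*
$$
u(\mathrm{late})\le u(\mathrm{early})-g,\qquad u'(\mathrm{early})\le u'(\mathrm{late})-g\tag{9}
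$$
*for every pair. Suppose that the early operators are forward dense and the late ones backward dense, with lag $g/4$, width $Y$ and constants $C,\theta$.*

*Then every product of $r$ operators, $2\le r\le k$, taken alternately from the two families is both forward and backward dense with width $Y/10^r$. Its lag and constants depend only on $k,C,\theta,q$.*

The derivation is in Appendix C.

### D. Proof of Theorem 1

By enlarging $C_k$, we may assume that $t$ exceeds any constant depending on $k$ and $q$. Let $\tau_1<\dots<\tau_p$ be the distinct times. Call a product of operators $A_i(t_i)$ *reduced* if neighbouring factors have different times. We prove the following for $j=p,p-1,\dots,1$, with constants depending only on $k$ and $q$.

> Every reduced product of $r\le k$ factors with times at least $\tau_j$ is within $Ce^{-ct}$ in $\|\cdot\|_2$ of a sum of at most $t^r$ operators of norm at most $2^r$. These are backward dense with lag $t/4$ and width $ct$. Their labels obey $u\le-2\tau_j+t/2$ and $u'\ge2\tau_j-t/2$.

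For a single factor this is Proposition 3, shifted in time. This covers $j=p$. For a product not containing the time $\tau_j$, it follows from the case $j+1$.

Any other reduced product alternates between single factors at time $\tau_j$ and reduced products at later times. Expand the former by the forward version of Proposition 3, and the latter by the case $j+1$. Making these replacements one at a time costs at most $k(2t)^kCe^{-ct}$, which is again exponentially small.

The operators coming from time $\tau_j$ have labels within $t/2$ of $(-2\tau_j,2\tau_j)$. Since $\tau_{j+1}-\tau_j\ge t$, condition (9) holds with $g=t$. Proposition 5 applies to every term and completes the induction.

Finally, let $O$ be one of the terms for $j=1$, and let $T$ be the largest set allowed in (7). Then $|T|\ge ct-1$ and
$$|\langle O\rangle|\le\|E_TO\|_2\le C^{1/2}\theta^{|T|/2}.$$
Summing over at most $t^k$ terms gives (1). ∎

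## V. Free-$k$ times and ETH functions

We now prove Corollary 2. Consider operators of radius $\ell$, not necessarily traceless, at times that are equal or separated as in Theorem 1. Compare their moments with those in the free product of the equal-time algebras. To compute a moment, merge neighbours at equal times and split each factor into its trace and its traceless part. The fully centered term is bounded by (1), and all other terms contain shorter moments.

By induction, the two families of moments agree up to $Ce^{-ct}$ at orders up to $k$. Every cumulant involving at least two times is therefore at most $Ce^{-ct}$, with constants depending only on the order, the norms and $q$. This proves (2).

For (3), put $\Delta=\max t_i-\min t_i$ and $g_i=\Delta k^{-1}(8kC_0)^{-i}$. There are $k-1$ gaps between the ordered times, and the largest is at least $g_0$. For some $0\le i<k$, no gap lies in $[g_{i+1},g_i)$. Cut the times into clusters at the gaps of size at least $g_i$. There are at least two clusters, and each spans at most $kg_{i+1}$.

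Write each $A_j(t_j)$ as $A_j'(\tau)$, where $\tau$ is the first time of its cluster. A radius grows by at most $4$ per period. Hence $A_j'$ has radius $\ell+4kg_{i+1}$, which is at most $g_i/C_0$ for large $\Delta$. The bound above, with $t=g_i\geq g_k$, gives (3). A Fourier series with exponentially decaying coefficients is analytic.

By (3) and multilinearity, the $k$th free cumulant of $t^{-1/2}\sum_{j\le t}A(j)$ is $O(t^{1-k/2})$. The first vanishes, and the second tends to $F^{(2)}(0)$. This proves the third statement. ∎

The linear dependence on $\ell$ in (2) is optimal. Traceless Hermitian $A,B$ on sites at distance $\ell$ keep disjoint supports for $t<\ell/4$, and then $\kappa_4(A(t),B,A(t),B)=\langle A^2\rangle\langle B^2\rangle$. Some dependence on $k$ in (1) is also unavoidable. For traceless unitaries $A,B$ and fixed $t$, suitable powers of the finite matrix $A(t)B$ come arbitrarily close to $1$.

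## VI. Conclusions and perspectives

For circuits satisfying (E) and (P), the finite free-$k$ times proposed in Ref. [5] exist at every order and for all local observables. Locality enters them through a ballistic term, whose coefficient in (2) does not depend on $k$. The smoothness in frequency that motivated the proposal also holds. This last statement concerns correlation functions of the infinite system, and we make no claim about individual eigenstates.

Several questions remain open.

- The rates $c_k$ obtained here are extremely small, because the proof uses only one rare mechanism. Their true dependence on $k$ is unknown.
- It is natural to expect Theorem 1 for almost all gates satisfying (E), without (P).
- The proof needs an extended intersection of two strict light cones. One-dimensional circuits and time-independent Hamiltonians require a different argument.

## Appendix A: The front as a growth process

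Put $\gamma=\sqrt\delta$ and $\sigma=9\sqrt\gamma$, so that $81\sigma^{1/10}\le1/2$. We write $S^+$ and $S^-$ for the sets of successors and predecessors of a set $S$.

### 1. A contour bound

A *growth process* is a sequence of random finite sets $S_0,S_1,\dots$ in consecutive columns, with $S_{j+1}\subset S_j^+$ and
$$
\mathbb P(S_{j+1}\cap T=\emptyset\mid S_0,\dots,S_j)\le\gamma^{|T|}\qquad\text{for all }T\subset S_j^+ .
$$
It need not be Markovian.

**Lemma A1.** *For $m\ge1$ and $M\ge0$,*
$$
\mathbb P(S_{m-1}\ne\emptyset,\ |S_m|=M\mid S_0)\le2\cdot81^M\sigma^{|S_0|+m-M}.\tag{A1}
$$

*Proof.* Call a site of $S_j^+\setminus S_{j+1}$ a defect. By successive conditioning, any $d$ given sites are all defects with probability at most $\gamma^d$.

Number the columns so that $S_j$ lies in column $j$. Draw a unit square around each site of $S_0\cup\dots\cup S_m$. Every edge-connected component meets $S_0$. Let $2\Lambda$ be the total length of the outer contours of the components.

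Suppose a component has $n$ sites in column $0$ and $n'$ sites in its last column $h$. The sides of its bounding rectangle then add up to at least $n+h+n'$. On the event in (A1), this gives $\Lambda\ge|S_0|+m+M$.

Exactly $\Lambda$ contour edges face north or east. At most $2M$ of them belong to sites of $S_m$. Each of the others leads to a defect, and each defect is reached at most twice. The contours thus specify at least $\Lambda/2-M$ defects.

The south edge of every site of $S_0$ lies on a contour. Trace the contours in turn, starting each at the first such edge not yet visited. There are at most three choices per step, so at most $9^\Lambda$ families of contours. Summing $9^\Lambda\gamma^{\Lambda/2-M}$ over $\Lambda\ge|S_0|+m+M$ gives (A1). ∎

Summing (A1) gives three bounds, conditionally on a nonempty $S_0$:
$$
\begin{aligned}
\mathbb P(\text{extinction})&\le\sigma^{|S_0|},\\
\mathbb P(0<|S_m|\le0.9\,m)&\le4\sigma^{|S_0|}2^{-m},\\
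\mathbb P(|S_m|\le|S_0|/2)&\le2^{-|S_0|}.
\end{aligned}\tag{A2}
$$

We also need the *dual process*. Declare each site open independently with probability $1-\gamma$. Let $\xi_0^T=T$, and let $\xi^T_{j+1}$ be the set of open predecessors of $\xi_j^T$. After the reflection $v\to-v$ this is a growth process, so it obeys (A2).

### 2. The front of an operator

**Lemma A2.** *Assume (E). Let $O$ be supported in the columns $\le x$ on slice $s$, with $x\equiv s \pmod 2$. There is a growth process with $S_j$ in column $x+j$, under a measure $\mathbb P$ of total mass $\|O\|_2^2$, such that on slice $s+m$*
$$
\|E_TO\|_2^2=\mathbb P(S_m\cap T=\emptyset)\tag{A3}
$$
*for all $T$ in column $x+m$. With an independent dual process,*
$$
\mathbb P(S_{j+m}\cap T=\emptyset)\le\mathbb P(S_j\cap\xi_m^T=\emptyset).\tag{A4}
$$

*Proof.* Let $\mathcal W_j$ be conjugation by all the gates with targets in column $x+j$. On slice $s+m$ the operator equals $\mathcal W_{m-1}\cdots\mathcal W_0(O)$, conjugated by a unitary on the columns $<x+m$. This follows by induction, since such a unitary commutes with the gates of $\mathcal W_m$. That unitary does not affect (A3).

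Let $P_S$ select the components whose support in the relevant column is exactly $S$. Give the history $(S_0,\dots,S_m)$ the weight
$$\|P_{S_m}\mathcal W_{m-1}\cdots P_{S_1}\mathcal W_0P_{S_0}O\|_2^2.$$
For fixed control values, $\mathcal W_j$ is a product of on-site conjugations. It therefore preserves the support in columns $\le x+j$ and creates support only in $S_j^+$. Different histories give orthogonal operators, and (A3) follows.

Now let $O'$ be the operator of a history ending in $S_j$, and let $T\subset S_j^+$. Choose $T'\subset T$ with $|T'|\ge|T|/2$ and no two sites consecutive. The sites of $T'$ control disjoint pairs of targets, and $O'$ has zero partial trace on each pair.

Fix all other controls. Averaging over a control in $T'$ applies the map (5) to its pair, between fixed on-site conjugations. Hence
$$\|E_T\mathcal W_jO'\|_2^2\le\delta^{2|T'|}\|O'\|_2^2\le\delta^{|T|}\|O'\|_2^2 .$$
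This proves the growth property.

For general $T$ we have $|S_j\cap T^-|\le2|T\cap S_j^+|$. The conditional probability that $S_{j+1}$ avoids $T$ is therefore at most $\gamma^{|S_j\cap T^-|}$. This is the probability that $\xi_1^T$ avoids $S_j$. Iteration gives (A4). ∎

If $\mathbb P(S\cap T'=\emptyset)\le C\theta^{|T'|}$ for all $T'\subset T$, then for $0\le\mu\le1$
$$
\mathbb E\,\mu^{|S\cap T|}\le C\,[\mu+(1-\mu)\theta]^{|T|}.\tag{A5}
$$
To see this, average over a subset $T'$ that keeps each site of $T$ with probability $1-\mu$.

### 3. Two criteria for a dense front

Given $Y$, define the *central process* by $S'_0=S_0\cap\{|y|\le Y\}$ and $S'_{j+1}=S_{j+1}\cap(S'_j)^+$. It is a growth process. We count $S_0'=\emptyset$ as extinction.

**Lemma A3.** *If extinction of the central process has weight at most $\eta$, then for $m\ge3Y+5$ and $T\subset\{|y|\le Y\}$,*
$$
\mathbb P(S_m\cap T=\emptyset)\le\eta+3\cdot2^{-|T|}\|O\|_2^2 .
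$$

*Proof.* Let $m'=\lfloor m/2\rfloor$ and $m''=m-m'$. The sets $S'_{m'}$ and $\xi^T_{m''}$ lie in a common run of at most $Y+m''+1\le0.9\,m$ sites. They intersect unless $|S'_{m'}|\le0.9\,m'$ or $|\xi^T_{m''}|\le0.9\,m''$. Apply (A4) and (A2), using $|T|\le Y+1\le m'$. ∎

Let $N_n(T)$ be the largest number of disjoint runs of length $n$ contained in $T$.

**Lemma A4.** *Let $O$ have labels $(u,u')$, and let $Y\ge2n+10$. Suppose that on slice $s_*+1$*
$$
\|E_TO\|_2^2\le C\theta^{N_n(T)}\tag{A6}
$$
*for all $T$ in column $u+s_*+1$ with $|y|\le Y$, where $\theta<1$. Then $O$ is forward dense with lag $n$, width $Y/10$ and constants depending only on $C,\theta,n$.*

*Proof.* Start the process of Lemma A2 on slice $s_*+1$. Let $T$ have heights $|y|\le Y/10$.

First let $n\le m\le0.9\,Y$. Then $\xi_m^T$ stays in $|y|\le Y$, and (A4) gives
$$\mathbb P(S_m\cap T=\emptyset)\le C\,\mathbb E\,\theta^{N_n(\xi_m^T)}.$$
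Choose a fraction at least $1/(n+1)$ of the sites of $\xi^T_{m-n}$, spaced at least $n+1$ apart along the column. Their next $n$ generations of predecessors form disjoint triangles. Each triangle is fully open with probability at least $(1-\gamma)^{(n+1)^2}$, and then supplies a run of length $n$.

The bound is thus at most $C\,\mathbb E\,\theta_1^{|\xi^T_{m-n}|}$ for some $\theta_1<1$. By the last line of (A2), this is at most $C_2\theta_2^{|T|}$ with $\theta_2<1$.

Now let $m>0.9\,Y$. Restart at step $n$, with the central process of width $Y/10$. By (A2), (A5) with $\mu=\sigma$, and the bound just proved at $m=n$, its extinction weight is exponentially small in $Y$. Since $m-n\ge3Y/10+5$ and $|T|\le Y/10+1$, Lemma A3 finishes the proof. ∎

## Appendix B: Derivation of Proposition 3

Let $\Pi_x$ select the components whose last nontrivial column is $x$. It is a difference of two partial traces, so $\|\Pi_xA\|\le2$. On slice $s$ define the *outgoing* and *incoming* projections
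$$\mathsf O=\sum_{x\equiv s}\Pi_x,\qquad \mathsf I=\sum_{x\not\equiv s}\Pi_x.$$
On traceless operators $\mathsf O+\mathsf I=1$.

Let $\beta$ denote the step to the next slice. Layer $s$ preserves the range of $\Pi_x+\Pi_{x+1}$ for each $x\equiv s$. Along a fixed string of projections $\mathsf O$ and $\mathsf I$, different initial columns therefore remain orthogonal.

We need three bounds, for $m\ge1$. The first two are in the norm induced by $\|\cdot\|_2$:
$$
\|\mathsf I\beta(\mathsf O\beta)^{m-1}\mathsf O\|^2\le\sigma^m,\qquad\|(\mathsf I\beta)^m\mathsf O\|^2\le\sigma^m,\tag{B1}
$$
$$
\|(\mathsf I\beta)^{m-1}\mathsf IA\|_2^2\le R\,\sigma^m,\qquad R=4(81/\sigma)^{\ell+1}.\tag{B2}
$$

The first map in (B1) describes a nonempty front that becomes empty exactly at step $m$. Its bound is (A1) with $M=0$. Time reflection exchanges $\mathsf O$ and $\mathsf I$, so the adjoint of the second map is the first map of the reflected circuit.

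In (B2), the case $m=1$ is trivial. For $m>1$, the adjoint of $(\mathsf I\beta)^{m-1}\mathsf I$ describes a backward front that survives $m-1$ steps. Only components with at most $\ell+1$ sites in the front column can overlap with $A$. Summing (A1) over $1\le M\le\ell+1$ gives (B2).

Now insert $\mathsf O+\mathsf I$ on the slices $0,\dots,s-1$. This writes the incoming part of $A$ on slice $s$ as a sum over $2^s$ strings. In time order, each string consists of an initial block of $\mathsf I$'s, possibly empty, followed by blocks $\mathsf O^m\mathsf I^{m'}$ with $m,m'\geq1$.

By (B1), each block of the second kind has norm at most $\sigma^{\max(m,m')/2}\le\sigma^{(m+m')/4}$. Using (B2) for the initial block, we obtain
$$
\|\mathsf I\beta^sA\|_2\le R^{1/2}\,2^s\sigma^{(s+1)/4}\le R^{1/2}2^{-s}.
$$
Let $s_1=\lfloor t/100\rfloor$. For $C_0\ge100$ large enough,
$$\eta_0:=\sum_{s\ge s_1}\|\mathsf I\beta^sA\|_2\le e^{-ct}.$$

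The required operators are the $\Pi_x\beta^{s_1}A$ on slice $s_1$, with $x\equiv s_1$ and $|x|\le\ell+s_1$. Their sum is within $\eta_0$ of $A$. Their labels are $(x-s_1,\ x+s_1-1)$, and their supports have heights $|y|\le\ell+2s_1\le t/30$.

For every $m$, the operator $(\mathsf O\beta)^m\mathsf O\beta^{s_1}A$ is within $\eta_0$ of $\beta^{s_1+m}A$. The extinction weights of all their fronts therefore add up to at most $2\eta_0$. Apply Lemma A3 with $Y=t/30$. Since $3Y+5\le t/4$ and $|T|\le Y+1$, this gives (7) with absolute constants. The backward statement follows by time reflection. ∎

## Appendix C: Derivation of Proposition 5

### 1. Programming a zone

Fix an integer $L\ge1$. Between slices $-L-1$ and $L+2$, the *truncated circuit* keeps in layer $s$ only the gates with target column $x\le-|s|$. By causality it gives the true evolution in two cases:

- an operator supported in columns $\le-L-1$ on slice $-L-1$, evolved forward up to slice $1$;
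- an operator supported in columns $\le-L-1$ on slice $L+2$, evolved backward down to slice $0$.

A *zone* consists of a run of sites in column $-L$, its heads, and all their iterated successors up to column $1$, its tape. Suppose that every site of the zone has a definite key with the corresponding role.

Each zone site that is a target of the truncated circuit has two tape controls in the zone. By (P), the keys evolve deterministically, whatever the data and the other sites do. The truncated circuit thus carries the projector onto a key configuration to the projector onto the next one.

A site $v$ in column $x\le0$ is updated in layers $x,x+2,\dots,-x$, and column $1$ is never updated. In both cases $v$ has a sequence of instructions $\iota_0(v),\dots,\iota_{1-x}(v)$. These obey
$$
\iota_{j+1}(v)-\iota_j(v)=\iota_j(v+e_2).\tag{C1}
$$
We can therefore prescribe any *program* $\iota_0,\dots,\iota_{L+1}$ for each head. We take successive differences along the line through that head in direction $e_2$, and leave all other tape sites idle. Equation (C1) also gives the following fact.

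> (∗) Changing only the first instructions $\iota_0$ of the heads changes the keys on slice $1$ only in column $1$. Changing only their last instructions $\iota_{L+1}$ changes the keys on slice $0$ only in column $1$.

The *register* of the zone consists of the data of the heads and of the *mediators*. These are the sites of column $-L+1$ both of whose predecessors are heads. Our programs link heads only to mediators.

A head carrying $\iota_j$ acts as a control in layer $-L-1+2j$, which we call *step $j$*. For $j\le L$ it executes $\iota_j$ in the next layer. The register interacts with the rest of the system only when a head emits, and then only as a control in the computational basis.

Each mediator receives one Hadamard gate per step. In the frame that removes these gates, a link is a CNOT controlled by the mediator, in the $Z$ basis at even steps and in the $X$ basis at odd steps. Conjugating the latter by $\mathsf H$ on the head gives the CNOT from head to mediator. Together with $\mathsf H$, $\mathsf T$ and swap, this implements any circuit of $\mathsf H$, $\mathsf T$ and CNOT gates on the data of the heads.

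Given integers $\nu,d,K$, choose $d+2$ disjoint *windows* of $\nu$ heads, named $0,1,\dots,d$ and $\star$. Their $N=2\nu(d+2)$ data qubits are the *tags*. Take enough heads to hold the circuit $G$ of Lemma 4, with the tags as its first $N$ qubits. The *standard program* is:

- window $h$ emits at steps $h$ and $L+1-h$, for $0\le h\le d$;
- $G$ is executed during the steps $d<j<L+1-d$;
- all other instructions are idle.

Fix $L=L(\nu,d,K)>2d$ large enough for this. The *modified program* differs only in that window $\star$, instead of window $0$, emits at step $0$.

When an emitting head $v$ has uniformly random data, it applies to the site $v-e_1$ the channel
$$\Phi(O)=\tfrac14\sum_z\mathsf X^{z_1}\mathsf Z^{z_2}\,O\,(\mathsf X^{z_1}\mathsf Z^{z_2})^\dagger.$$
This channel is diagonal in the basis $\mathsf X^a\mathsf Z^b$. On traceless operators its norm is at most $\lambda=\cos(\pi/q)<1$.

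### 2. Splitting the product

We use induction on $r$, and first prove that the product $w$ is forward dense. Let $C_1,\theta_1$ be density constants valid for the factors and for all shorter alternating products. Let $n_1$ bound the lags of the shorter products with at least two factors, with $n_1=0$ when $r=2$. All of these operators are dense with width $Y_1=Y/10^{r-1}$.

Renumber slices and columns, by shifts of equal parity, so that $w$ has labels $(0,1)$ and waist $0$. The *depth* of an early factor is $-u/2$, and that of a late factor is $(1-u')/2$. By (9), both families contain a factor of $w$ of depth $0$.

On a slice $s\ge1$, only early factors of depth $0$ can reach column $s$. The factors before the first of these and after the last can therefore be pulled out of $E_T$. If there are any, the claim follows from the density of the remaining shorter product, whose waist is at most $0$. When only one factor remains, its waist is at most $-g/2$, so its lag $g/4$ is harmless. Hence we may assume that $w$ begins and ends with early factors of depth $0$.

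Put $K=2k$ and $\rho=2^{-K(2K+1)}$. Choose $\nu$ so that
$$
[\lambda^2+(1-\lambda^2)\theta_1]^{\nu/2}\le\rho.\tag{C2}
$$
Let $D(d)=L(\nu,d,K)+d+n_1+1$. Among the first $r$ terms of the sequence $0,D(0),D(D(0)),\dots$ there is a value $d$ such that no factor has depth in $(d,D(d)]$. Fix this $d$ and the corresponding $L$ and $D$. They are bounded in terms of $k,C,\theta,q$. Call a factor *shallow* if its depth is at most $d$.

Cut the product into consecutive blocks,
$$
w=a_0\,b_1\,a_1\cdots b_m\,a_m,\qquad m\ge1.
$$
Each $a_i$ contains a shallow early factor and no shallow late factor. Each $b_i$ contains a shallow late factor and no shallow early factor. The *depth* $h\le d$ of a block is the least depth of its factors. The blocks $a_0$ and $a_m$ have depth $0$.

If $a_i$ contains a late factor, its waist is at most $d-D-1$ and its lag at most $n_1$. Otherwise it is a single factor, with waist at most $d-g/2$ and lag $g/4$. The blocks $b_i$ obey the mirror bounds. By the choice of $D$, and since $g$ is large, we obtain:

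- on slices $s\ge-L-1$, a block $a_i$ of depth $h$ is supported in columns $\le s-2h$, and satisfies (7) in column $s-2h$;
- on slices $s\le L+2$, a block $b_i$ of depth $h$ is supported in columns $\le1-s-2h$, and satisfies (7) in column $1-s-2h$.

In particular, the truncated circuit carries every block correctly to slices $0$ and $1$. The front of a block of depth $h$ lies in column $-L-1$ exactly when window $h$ emits.

### 3. Two copies and good zones

On slice $1$, every factor is diagonal in the basis of column $1$. Write $w=\sum_cw(c)\otimes|c\rangle\langle c|$, where $c$ is now a configuration of that column. The blocks $b_i$ do not depend on $c$.

Let $T$ be a subset of column $1$ with $|y|\le Y_1$. Let $c$ be uniform, and obtain $c'$ from $c$ by resampling the sites of $T$. Then
$$
\|E_Tw\|_2^2=\mathbb E\,\langle w(c)^\dagger w(c')\rangle .\tag{C3}
$$
Using cyclicity, merge the two pairs $a_0(c)^\dagger a_0(c')$ and $a_m(c')a_m(c)^\dagger$. The trace is then that of a product of $J=4m\le K$ *entries*, alternately of type $a$ and of type $b$.

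Let $n$ be the number of sites of a zone in column $1$, and let $M=N_n(T)$. Choose $M$ zones whose parts in column $1$ are disjoint runs in $T$. These zones are disjoint, and the predecessors of their heads have $|y|\le Y_1$.

By (∗), the standard and modified programs prescribe the same keys on slice $1$ in the columns $\le0$. For zone $\alpha$, let $Q_\alpha$ be the projector onto these keys if $c$ has the keys of the standard program on that zone and $c'$ has those of the modified program. Otherwise let $Q_\alpha=0$. We call the zone *good* on the range of $Q_\alpha$.

Each $Q_\alpha$ commutes with all entries. Indeed, with either $c$ or $c'$, it evolves backward into a key projector on the zone on slice $-L-1$, where the blocks $a_i$ act trivially. It evolves forward into a key projector on the zone on slice $L+2$, where the blocks $b_i$ act trivially.

For a set $\mathcal G$ of zones put
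$$Q_{\mathcal G}=\prod_{\alpha\in\mathcal G}Q_\alpha\prod_{\alpha\notin\mathcal G}(1-Q_\alpha).$$
Since the zones are disjoint,
$$
\mathbb E\langle Q_{\mathcal G}\rangle=p^{|\mathcal G|}(1-p)^{M-|\mathcal G|},\tag{C4}
$$
where $p>0$ depends only on $q$ and the size of a zone.

Fix $c,c',\mathcal G$ with $Q_{\mathcal G}\ne0$. Let $\langle\cdot\rangle_{\mathcal G}$ be the normalized trace on the range of $Q_{\mathcal G}$, and $\|\cdot\|_{2,\mathcal G}$ the associated norm. We will show that
$$
|\langle w(c)^\dagger w(c')\rangle_{\mathcal G}|\le C_2\,2^{-|\mathcal G|}.\tag{C5}
$$

### 4. The effect of the good zones

The range of $Q_{\mathcal G}$ is the tensor product of the registers of the good zones and a remaining space. On it, the truncated circuit runs the programs on the registers. It acts on the remaining space by unitaries controlled by the emitting tags.

The gates applied to the registers are the same for $c$ and $c'$. The first emissions precede both $G$ and slice $0$. The last emissions follow both $G$ and slice $1$. After one common change of basis on each register, the entries therefore take the forms
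$$
\sum_z|z\rangle\langle z|\otimes a(z),\qquad\sum_zG^\dagger|z\rangle\langle z|G\otimes b(z).\tag{C6}
$$
Here $z$ runs over the values of all tags of the good zones, and $G$ acts on each register.

For $\mathcal A\subset\mathcal G$, let $E^{\mathcal A}$ be the normalized partial trace over the registers in $\mathcal A$. In (C6) it averages over their tags. We claim that every entry $X$ satisfies
$$
\|E^{\mathcal A}X\|_{2,\mathcal G}\le C_3\,\rho^{|\mathcal A|}.\tag{C7}
$$

Consider first $a_i(c)$, of depth $h$. It suffices to average the tags of window $h$ in the zones of $\mathcal A$, since further averaging contracts the norm. Just before step $h$, the block is supported in columns $\le-L-1$. The conditioning concerns only columns $\ge-L$, so it does not affect the norms of the components of the block.

Fix the basis states of the other sites in column $-L$. In step $h$, the average applies $\Phi$ to a set $T'$ of $\nu|\mathcal A|$ sites of column $-L-1$. Everything else in this layer preserves norms and supports in that column. The later evolution up to slice $1$ does not use these tags, and it preserves the conditional norm.

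The squared norm of the average is therefore at most $\mathbb E\,\lambda^{2|S\cap T'|}$, where $S$ is the front of $a_i$ in column $-L-1$. By (7), (A5) and (C2), this is at most $C_1\rho^{2|\mathcal A|}$.

The same argument applies to $a_i(c')$, using window $\star$ when $h=0$. Read backward in time, it applies to $b_i$. For the merged entry $a_0(c)^\dagger a_0(c')$, average the tags of window $0$. The factor $a_0(c')$ does not depend on them and can be bounded in operator norm. The other merged entry is treated in the same way. This proves (C7).

Now expand each entry as
$$
X=\sum_{\mathcal A\subset\mathcal G}E^{\mathcal A}\prod_{\alpha\in\mathcal G\setminus\mathcal A}(1-E^{\{\alpha\}})\,X .
$$
The trace in (C5) becomes a sum of $2^{J|\mathcal G|}$ terms, indexed by sets $\mathcal A_1,\dots,\mathcal A_J$.

Suppose that some good zone lies in none of these sets. On its register, the entries then involve only $Z^g$ and $G^\dagger Z^gG$ with $g\ne0$, in alternation. The term vanishes by (8).

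In every other term, some $\mathcal A_j$ has at least $|\mathcal G|/J$ elements. Bound that entry by (C7) and the others in operator norm. Each map $1-E^{\{\alpha\}}$ contracts $\|\cdot\|_{2,\mathcal G}$ and at most doubles the operator norm. The sum is therefore at most
$$
C_2\,4^{K|\mathcal G|}\rho^{|\mathcal G|/K}=C_2\,2^{-|\mathcal G|},
$$
which is (C5).

### 5. End of the induction

Equations (C3)–(C5) give
$$
\|E_Tw\|_2^2\le C_2\,(1-p/2)^{N_n(T)} .
$$
This is (A6). By Lemma A4, $w$ is forward dense with lag $n$ and width $Y_1/10=Y/10^r$. Only finitely many values of $d$ can occur, so the lag and the constants can be chosen uniformly.

For backward density, exchange the roles of the two families. Reduce to a product that begins and ends with late factors of depth $0$, and work on slice $0$. There every factor is again diagonal in column $1$, and only late factors of depth $0$ depend on that column.

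Use as the modified program the one in which window $\star$ replaces window $0$ at step $L+1$. The second half of (∗) gives a common projector $Q_\alpha$ for the two copies. The merged entries are now of type $b$, and (C3)–(C7) hold by the same arguments. The time-reflected Lemma A4 completes the induction. ∎
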